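\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\title{When bilateral backstepping can decouple or damp a $2\times2$ linear hyperbolic system with spatially varying coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers one-dimensional linear $2\times2$ hyperbolic systems with an actuator at each end. It determines when a change of state, valid for all inputs, can remove the couplings or add a uniform damping. Both are possible if the two transit times are equal. If they differ, the couplings can be removed exactly when the coupling from the state with the shorter transit time to the other state vanishes on an explicit central interval. Otherwise even nonlinear, time-dependent changes of state fail. For unequal transit times and smooth coefficients, a bounded linear change of state can add damping exactly when an explicit sequence of functions is linearly dependent. This condition fails whenever the speeds are unequal constants and both couplings are nonzero polynomials. Thus the damped target, which is attainable for every controllable finite-dimensional linear system, can be unattainable for an exactly controllable pair of transport equations. We also give a counterexample to a finite-time design proposed for unequal speeds.
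\end{abstract}

\section{Introduction}\label{sec1}

Boundary feedback for one-dimensional hyperbolic systems is usually designed by following characteristics, by constructing Lyapunov functions, or by backstepping \cite{BC}. Backstepping replaces the plant by a target system through an invertible change of state, so its scope depends on which targets can be attained. In finite dimensions the answer is Brunovsk\'y's classification \cite{Bru}. In particular, a controllable system $\dot y=Ay+BU$ can be transformed into $\dot y=(A-\rho)y+BV$ for every real $\rho$ \cite{Cor}. This fact is the model for the F-equivalence method for PDEs \cite{CHXZ,HL}. Coron, Hu and Olive \cite[Remark 3]{CHO} recall it and ask which targets general linear transformations can attain for hyperbolic systems.

For unilateral control of a $2\times2$ system with a reflecting opposite end, the Volterra transformation of \cite{CVKB} removes all couplings, and an exponential weight then adds any damping. With more equations, the targets of \cite{HDVK} retain trace couplings, some of which can be removed in closed loop \cite{CHO}. Hu and Olive \cite{HO,HOs} formalized the notion of equivalence used below. They gave $3\times3$ systems that are inequivalent because only some of them are null controllable at the critical time \cite[Appendix A]{HO}. That test cannot separate the systems considered here. For given speeds, all of them are exactly controllable in the same minimal time.

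For bilateral control, Vazquez and Krstic \cite{VK} removed the couplings when the speeds $\lambda,\mu$ are equal constants. Feedback that reaches zero in minimal time was obtained by Auriol and Di Meglio \cite{AD} for constant speeds, with a coupled target, and by Strecker and Aamo \cite{SA} through prediction. Sun, Li and Xu \cite{SLX} extended the transformation of \cite{VK} to speeds on $[-1,1]$ with $\lambda(w)=\mu(-w)$. When $\lambda(w)-\mu(-w)$ has a strict sign, their kernel equations no longer allow the decoupled target, and they introduce a nonlocal one. This leaves open whether the difficulty lies in their transformation or in the plant.

We answer this question, and the question about damping, with no ordering assumption on the speeds. Let $T_1,T_2$ be the transit times of the two states.
\begin{enumerate}
\item If $T_1=T_2$, both the decoupled and the damped targets are attainable (Theorem \ref{thm:equal}). One scalar condition replaces the pointwise symmetry of \cite{SLX}.
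\item If $T_1\ne T_2$, the decoupled target is attainable exactly when one coupling vanishes on a central interval. Necessity holds for arbitrary time-dependent bijections of the state space (Theorem \ref{thm:dec}).
\item If $T_1\neq T_2$ and the coefficients are smooth, a damped target is attainable by a bounded linear transformation exactly when a function $g$, computed from the coefficients on that interval, is an exponential polynomial (Theorem \ref{thm:damp}). This is the main result.
\end{enumerate}
These statements concern transformations that are valid for all inputs. They do not obstruct stabilization: our normal form also gives a feedback with the known optimal settling time $\max\{T_1,T_2\}$. For the main result we show that every equivalence yields a quadratic convolution equation for $g$. This equation makes $g$ analytic, and a spectral argument then shows that the derivatives of $g$ span a finite-dimensional space.

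Section \ref{sec2} states the problem. Section \ref{sec3} constructs the normal form and the controller, and Section \ref{sec4} determines the attainable targets. Section \ref{sec5} contains examples, including a counterexample to \cite[Theorem 4]{SLX}. Section \ref{sec6} concludes.

\section{System Description and Control Objective}\label{sec2}

For $w\in[-1,1]$ and $t\ge0$, consider the plant
\begin{equation}\label{plant}
\begin{cases}
u_t+\lambda(w)u_w=b(w)v,\\
v_t-\mu(w)v_w=c(w)u,\\
u(-1,t)=U_1(t),\qquad v(1,t)=U_2(t),
\end{cases}
\end{equation}
where $\lambda,\mu\in C^1([-1,1])$ are positive and $b,c\in C([-1,1])$ are real. Diagonal source terms can be removed by multiplying $u$ and $v$ by positive functions of $w$.

The state is $y=(u,v)\in X=L^2(-1,1)^2$. For every initial state and every $U\in L^2_{\rm loc}([0,\infty))^2$ there is a unique solution $y\in C([0,\infty);X)$ along the characteristics; see \cite[Section 1]{HOs}. By a contraction argument on short time intervals, the same holds if $U=Ky+V$, with $K:X\to\mathbb R^2$ bounded and linear and $V\in L^2_{\rm loc}$. A \emph{trajectory} is a solution for some initial state and some input.

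\begin{definition}[cf.\ \cite{HO,HOs}]\label{def}
Two systems are \emph{equivalent} if there is a bounded linear bijection $\cT$ between their state spaces such that $y$ is a trajectory of the first if and only if $\cT y$ is a trajectory of the second.
\end{definition}

\begin{remark}
No integral form is imposed on $\cT$, and no relation is imposed on the inputs. The transformations in \cite{VK} and in Case 1 of \cite{SLX} are equivalences, because the target PDE follows from their kernel equations without using the boundary conditions. Matching two \emph{closed-loop} systems is a weaker requirement; see Remark \ref{rem:closed}.
\end{remark}

Define
\[
\phi_1(w)=\int_{-1}^w\frac{\dd z}{\lambda(z)},\qquad
\phi_2(w)=\int_{-1}^w\frac{\dd z}{\mu(z)},\qquad T_i=\phi_i(1),
\]
and the \emph{central interval}
\[
I=\{w:\ \min\{T_1,T_2\}<\phi_1(w)+\phi_2(w)<\max\{T_1,T_2\}\}.
\]
For constant speeds, $I=\{|w|<|\lambda-\mu|/(\lambda+\mu)\}$.

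The objective is to decide when \eqref{plant} is equivalent to each of two targets, both actuated at the two ends. The \emph{decoupled target} is \eqref{plant} with $b=c=0$. For real $\rho$, the \emph{$\rho$-damped target} is
\begin{equation}\label{damped}
u_t+\lambda u_w=bv-\rho u,\qquad v_t-\mu v_w=cu-\rho v .
\end{equation}

\section{Controller Design}\label{sec3}

Assume in this section that $T_1\le T_2$, and put $\delta=T_2-T_1$ and $J=[0,\delta]$. The variable $x=\phi_1(w)+\phi_2(w)-T_1$ maps $[-1,1]$ onto $[-T_1,T_2]$ and $I$ onto $(0,\delta)$. Set
\begin{equation}\label{bar}
\bar b(x)=\frac{\mu b}{\lambda+\mu}(w),\qquad
\bar c(x)=\frac{\lambda c}{\lambda+\mu}(w),
\end{equation}
and, for functions on $J$,
\begin{equation}\label{D}
(\cD f)(x)=f'(x)+\bar c(x)\int_0^x\bar b(z)f(z)\dd z .
\end{equation}

\subsection{The normal form}

For $g\in C(J)$, extended by zero outside $J$, let $\Sigma_g$ be the system
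\begin{equation}\label{nf}
\begin{cases}
\alpha_t=\alpha_x, & -T_1<x<0,\\
\beta_t=\beta_x+g(x)\alpha(0,t), & -T_1<x<\delta,\\
\alpha(0,t)=V_1(t),\quad \beta(\delta,t)=V_2(t),
\end{cases}
\end{equation}
with state space $H=L^2(-T_1,0)\times L^2(-T_1,\delta)$. Substituting $x=-\phi_1(w)$ in $\alpha$ and $x=\phi_2(w)-T_1$ in $\beta$ identifies $\Sigma_0$ with the decoupled target.

\begin{lemma}\label{lem:nf}
With $V=0$, every solution of $\Sigma_g$ vanishes for $t\ge T_2$. The system is exactly controllable in time $T_2$ and is not null controllable in any shorter time. The states that can be steered to zero in time $T_1$ form the subspace
\[
\cN=\{(\alpha,\beta)\in H:\ \beta=0\text{ a.e.\ on }J\}.
\]
\end{lemma}

\begin{proof}
We have $\alpha(x,t)=V_1(x+t)$ for $x+t>0$, and
\[
\beta(x,t)=\int_0^tg(x+t-\tau)V_1(\tau)\dd\tau+
\begin{cases}\beta(x+t,0),&x+t<\delta,\\ V_2(x+t-\delta),&x+t>\delta.\end{cases}
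\]
For $t\ge T_2$ only the second alternative occurs. This proves the first claim, and exact controllability follows by choosing first $V_1$ and then $V_2$. For $t<T_2$ the first alternative occurs on an interval. The integral is bounded in $x$, so it cannot cancel initial data that are unbounded there. Finally, $\alpha(\cdot,T_1)=0$ forces $V_1=0$ on $(0,T_1)$. Then $\beta(\cdot,T_1)$ can be made zero exactly when $\beta(\cdot,0)=0$ on $J$.
\end{proof}

\subsection{The transformation and the control law}

The transformation has two steps. The first replaces the state by traces of the solution, as in the sidewise and flatness methods \cite{Li,WR}. The second is the Volterra transformation of \cite{KS}.

Let $\xi=t-\phi_1(w)$ and $\eta=t+\phi_2(w)-T_1$, so that $x=\eta-\xi$. We use square brackets for values in these coordinates. The equations of the plant become
\begin{equation}\label{char}
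u_\eta=\bar b(\eta-\xi)v,\qquad v_\xi=\bar c(\eta-\xi)u .
\end{equation}
The curve $t=0$ joins the corners $(0,-T_1)$ and $(-T_1,\delta)$ of the rectangle $\Omega=[-T_1,0]\times[-T_1,\delta]$, which lies in the strip $-T_1\le x\le T_2$. Let $\mathcal S\subset L^2(\Omega)^2$ be the closed subspace of weak solutions of \eqref{char}. For these solutions, $u$ is absolutely continuous in $\eta$ for almost every $\xi$, and $v$ is absolutely continuous in $\xi$ for almost every $\eta$.

\begin{lemma}\label{lem:trace}
Restriction to $t=0$ is an isomorphism $\mathcal S\to X$. The map
\[
(u,v)\mapsto\big(u[x,x],\ v[\min\{x,0\},x]\big)
\]
is an isomorphism $\mathcal S\to H$.
\end{lemma}

\begin{proof}
Each map has the form $f_1(\xi)=u[\xi,p(\xi)]$, $f_2(\eta)=v[q(\eta),\eta]$ with $p,q$ continuous, and is bounded by \eqref{char}. Prescribing $f_1,f_2$ amounts to solving
\[
u[\xi,\eta]=f_1(\xi)+\int_{p(\xi)}^\eta(\bar bv)[\xi,\eta']\dd\eta',\qquad
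v[\xi,\eta]=f_2(\eta)+\int_{q(\eta)}^\xi(\bar cu)[\xi',\eta]\dd\xi' .
\]
Let $d=|t|$ for the first map and $d=|\eta-\xi|$ for the second. Note that $t_\xi=\lambda/(\lambda+\mu)$ and $t_\eta=\mu/(\lambda+\mu)$. In both cases, $d$ increases along every segment of integration, towards $(\xi,\eta)$, at a rate at least some $d_0>0$. By Young's inequality, the integral operator has norm at most $\max\{\|\bar b\|_\infty,\|\bar c\|_\infty\}/(\sigma d_0)$ for the norm $\|e^{-\sigma d}(u,v)\|_{L^2}$. It is a contraction for large $\sigma$.
\end{proof}

\begin{lemma}\label{lem:volt}
There is a continuous kernel $k$ on $\{0\le z\le x\le\delta\}$ such that the invertible operator
$(\cV f)(x)=f(x)-\int_0^xk(x,z)f(z)\dd z$ satisfies $(\cV f)'=\cV\cD f$ for all $f\in H^1(J)$.
\end{lemma}

\begin{proof}
Consider the kernel equation
\begin{equation}\label{kernel}
(\partial_x+\partial_z)k(x,z)=-\bar b(z)\Big(\bar c(x)-\int_z^xk(x,r)\bar c(r)\dd r\Big),\qquad k(x,0)=0 .
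\end{equation}
Integrate it along the lines $x-z=\text{const}$ and use successive approximations. With $M=\delta\|\bar b\|_\infty\|\bar c\|_\infty$, the $n$th increment is bounded by $M^{n+1}x^n/n!$. Hence there is a solution with $k$ and $(\partial_x+\partial_z)k$ continuous. Write the integral in $\cV f$ as $\int_0^xk(x,x-r)f(x-r)\dd r$ and differentiate. This gives
\[
(\cV f)'=\cV f'-\int_0^x\big((\partial_x+\partial_z)k\big)(x,z)f(z)\dd z,
\]
which equals $\cV\cD f$ by \eqref{kernel} and Fubini's theorem.
\end{proof}

\begin{theorem}\label{thm:nf}
Let $T_1\le T_2$ and $g=\cV(\bar c|_J)$. There are an isomorphism $\cT_0:X\to H$ and a bounded linear map $K:X\to\mathbb R^2$ such that $y$ solves \eqref{plant} with input $U$ if and only if $\cT_0y$ solves $\Sigma_g$ with input $V=U-Ky$. In particular, the feedback $U=Ky$ brings every state to zero in time $T_2$, and no shorter time is possible for all states.
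\end{theorem}

\begin{proof}
Let $y$ be a trajectory. Extend it to $\Omega\cap\{t<0\}$ by the solution in Lemma \ref{lem:trace} with data $y(0)$. A point of $\Omega+(\tau,\tau)$, $\tau\ge0$, at which $t<0$ has $\xi<0$ and $\eta<\delta$, so it lies in $\Omega$. Thus \eqref{char} holds on all these translates. Define
\[
\alpha(x,t)=u[t+x,t+x],\qquad \gamma(x,t)=v[t+\min\{x,0\},t+x].
\]
By Lemma \ref{lem:trace}, $(\alpha,\gamma)(\cdot,t)$ is the image of $y(t)$ under a fixed isomorphism $X\to H$. For $x<0$, both functions depend only on $t+x$. For $x\in J$,
\[
\gamma_t-\gamma_x=\bar c(x)u[t,t+x]=\bar c(x)\Big(\alpha(0,t)+\int_0^x\bar b(z)\gamma(z,t)\dd z\Big),
\]
that is, $\gamma_t=\cD\gamma+\bar c\,\alpha(0,t)$. Along its characteristics, $\gamma$ has no jump at $x=0$.

Put $\beta=\gamma$ for $x<0$ and $\beta=\cV\gamma$ on $J$, and let $\cT_0y=(\alpha,\beta)$. Lemma \ref{lem:volt} and $(\cV f)(0)=f(0)$ give the differential equations in \eqref{nf}. To justify this for $L^2$ solutions, first mollify in time, which makes $\gamma$ of class $H^1$ in $x$. Integrating \eqref{char} along two sides of $\Omega+(t,t)$ gives the inputs
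\begin{align*}
V_1(t)&=U_1(t)+\int_{-T_1}^0\bar b(r)v[t,t+r]\dd r,\\
V_2(t)&=U_2(t)+\int_{-T_1}^0\bar c(\delta-r)u[t+r,t+\delta]\dd r-\int_0^\delta k(\delta,z)\gamma(z,t)\dd z .
\end{align*}
By Lemma \ref{lem:trace}, the integrals are fixed bounded functionals of $y(t)$. They define $-K$.

Conversely, take a solution of $\Sigma_g$ with input $V$. Solve \eqref{plant} with $U=Ky+V$ and the corresponding initial state. By uniqueness, its image is the given solution. The last assertion follows from Lemma \ref{lem:nf}.
\end{proof}

\begin{remark}\label{rem:closed}
When $V=0$, the term containing $g$ disappears. Hence the closed loop $U=Ky$ is always conjugate to the decoupled target with zero inputs. The function $g$ describes the response to any additional input, such as a reference signal or an actuator error.
\end{remark}

\begin{remark}\label{rem:damp}
The trajectories of \eqref{damped} are the functions $e^{-\rho t}y(t)$, where $y$ is a trajectory of \eqref{plant}. Also, $(\alpha,\beta)$ solves $\Sigma_g$ if and only if $e^{-\rho(x+t)}(\alpha,\beta)$ solves $\Sigma_{\tilde g}$ with $\tilde g=e^{-\rho x}g$. Thus the $\rho$-damped target is equivalent to $\Sigma_{e^{-\rho x}g}$.
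\end{remark}

\section{Attainable Target Systems}\label{sec4}

\subsection{Case 1: $T_1=T_2$}

Here $\delta=0$ and the normal form is $\Sigma_0$. Theorem \ref{thm:nf} and Remark \ref{rem:damp} give the following result.

\begin{theorem}\label{thm:equal}
If $T_1=T_2$, the plant \eqref{plant} is equivalent to the decoupled target and to the $\rho$-damped target for every real $\rho$.
\end{theorem}

\subsection{Case 2: $T_1<T_2$}

We begin with the decoupled target.

\begin{theorem}\label{thm:dec}
Let $T_1<T_2$. The following are equivalent.
\begin{enumerate}
\item[(i)] $c=0$ on $I$.
\item[(ii)] The plant is equivalent to the decoupled target.
\item[(iii)] There are bijections $\Psi_t:X\to X$, $t\ge0$, not necessarily linear or continuous, such that $y$ is a trajectory of the plant if and only if $t\mapsto\Psi_t(y(t))$ is a trajectory of the decoupled target.
\end{enumerate}
\end{theorem}

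\begin{proof}
Since $\cV$ is invertible, (i) means $g=0$. So (i) implies (ii), which implies (iii).

Assume (iii), and regard $\Psi_t$ as a map from $\Sigma_g$ to $\Sigma_0$. Since $t\mapsto\Psi_t(0)$ is a trajectory of the linear system $\Sigma_0$, we may subtract it and assume $\Psi_t(0)=0$. By Lemma \ref{lem:nf}, a trajectory of either system lies in $\cN$ at time $t_0$ exactly when some trajectory agrees with it at $t_0$ and vanishes at $t_0+T_1$. The maps $\Psi_t$ and their inverses preserve this property.

The system $\Sigma_0$ has a nonzero trajectory that starts at zero and stays in $\cN$: take $V_1=1$ and $V_2=0$. Hence $\Sigma_g$ has one too. Along it, $\beta=0$ on $J\times[0,\infty)$, so $g(x)V_1(t)=0$ almost everywhere. If $g\ne0$, then $V_1=0$. This forces $\alpha=0$, and $\beta=0$ for $x<0$ as well, a contradiction. Thus $g=0$.
\end{proof}

We turn to the damped target. An \emph{exponential polynomial of order $N$} is a smooth function whose derivatives of all orders $n\ge0$ span a space of finite dimension $N$. The zero function has order $0$.

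For a bounded linear functional $\ell$ on $H^1(J)$, we use the convolution of Berg and Dimovski \cite{Dim},
\begin{equation}\label{conv}
(h*f)(x)=\ell\big(\Phi(x,\cdot)\big),\qquad \Phi(x,r)=\int_r^xh(x+r-z)f(z)\dd z,
\end{equation}
where $h\in C^\infty(J)$ and $f\in L^2(J)$. Let $\Phi_1$ be the same integral with $h'$ in place of $h$. Then $\Phi_r=\Phi_1-h(x)f(r)$ and $\Phi_x=\Phi_1+h(r)f(x)$. Consequently,
\begin{equation}\label{convbd}
\|h*f\|_\infty\le M\|h\|_{C^1}\|f\|_{L^2},\qquad (h*f)'=h'*f+\ell(h)f .
\end{equation}
The second formula holds first for smooth $f$, and then by density. Hence $f\mapsto h*f$ is bounded from $L^2(J)$ to $H^1(J)$ and compact on $L^2(J)$. For smooth $f$, the substitution $z\mapsto x+r-z$ gives $h*f=f*h$, and therefore
\begin{equation}\label{convder}
(h*f)'=h*f'+\ell(f)h,\qquad
(h*f)^{(n)}=h^{(n)}*f+\sum_{j<n}\ell(h^{(j)})f^{(n-1-j)} .
\end{equation}
Real operators and functionals are extended to complex functions when needed.

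\begin{lemma}\label{lem:comm}
A bounded operator $S_0$ on $L^2(J)$ with $(S_0f)'=S_0f'$ for all smooth $f$ is a multiple of the identity.
\end{lemma}

\begin{proof}
For $s\in\mathbb C$, the hypothesis gives $S_0e^{sx}=\kappa(s)e^{sx}$. The function $\kappa(s)=\delta^{-1}\int_Je^{-sx}S_0e^{sx}\dd x$ is entire and bounded by $\|S_0\|$, so it is constant. The exponentials span a dense subspace.
\end{proof}

The next lemma shows that an arbitrary equivalence acts on $J$ through \eqref{conv}.

\begin{lemma}\label{lem:struct}
Let $g,\tilde g\in C^\infty(J)$ with $g\ne0$, and suppose that $\Sigma_g$ and $\Sigma_{\tilde g}$ are equivalent. Then there are a bounded functional $\ell$ on $H^1(J)$ and a real $\kappa\ne0$ such that the operator $Sf=\kappa f-\tilde g*f$ satisfies
\begin{equation}\label{S}
Sg=\tilde g,\qquad Sf'=(Sf)'+\ell(f)\tilde g\quad\text{for all } f\in H^1(J).
\end{equation}
\end{lemma}

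\begin{proof}
By Lemma \ref{lem:nf}, the equivalence maps $\cN$ onto $\cN$. It therefore induces an isomorphism $S$ of $H/\cN=L^2(J)$. For every trajectory of $\Sigma_g$, the function $\tilde\beta=S(\beta|_J)$ satisfies $\tilde\beta_t=\tilde\beta_x+\tilde g\tilde V_1$ for some input $\tilde V_1$.

Take $f\in H^1(J)$, extended to an element of $H^1(\mathbb R)$, and $a\in\mathbb R$. Use the trajectory
\[
\alpha=a,\qquad\beta(x,t)=f(x+t)+a\int_x^{x+t}g(z)\dd z .
\]
It is $C^1$ in time with values in $H$, and $\beta_t(\cdot,0)=f'+ag$. Test the equation for $\tilde\beta$ against any $\varphi\in C_c^\infty(0,\delta)$ orthogonal to $\tilde g$, and let $t\to0$. It follows that the distribution $S(f'+ag)-(Sf)'$ is a multiple of $\tilde g$.

With $f=0$, this shows that $Sg\neq0$ is a multiple of $\tilde g$. After multiplying the equivalence by a constant, $Sg=\tilde g$. With $a=0$, it shows that $Sf\in H^1(J)$ and gives the second identity in \eqref{S}. Here
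$\ell(f)=\langle Sf',\varphi_0\rangle+\langle Sf,\varphi_0'\rangle$
for any test function with $\langle\tilde g,\varphi_0\rangle=1$, so $\ell$ is bounded on $H^1(J)$.

By \eqref{S} and \eqref{convder}, the operator $f\mapsto Sf+\tilde g*f$ commutes with differentiation. By Lemma \ref{lem:comm} it is a scalar $\kappa$. Since $S$ is invertible and the convolution is compact, $\kappa\ne0$.
\end{proof}

For $\tilde g=e^{-\rho x}g$, the identity $Sg=\tilde g$ is the quadratic equation
\begin{equation}\label{quad}
(\kappa-e^{-\rho x})\,g=g*\tilde g .
\end{equation}
Derivatives of its right-hand side can be shared between the two factors. This gives analyticity, even if the factor on the left vanishes somewhere in $J$.

\begin{lemma}\label{lem:an}
Let $\rho\ne0$, $g\in C^\infty(J)$ and $\tilde g=e^{-\rho x}g$. If \eqref{quad} holds, then $g$ extends holomorphically to a neighborhood of $J$.
\end{lemma}

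\begin{proof}
Assume $g\neq0$. Write $[f]_n=\|f^{(n)}\|_\infty/n!$ and
\[
m_n=\max_{j\le n}\max\{[g]_j,[\tilde g]_j\},\qquad
P_n=\max\{m_im_j:\ i,j\le n-1,\ i+j\le n+2\}.
\]
Constants $M$ do not depend on the order of differentiation.

Let $F=g*\tilde g$. For $\nu\geq2$, put $a=\lfloor \nu/2\rfloor$ and $a'=\nu-a$. Two uses of \eqref{convder} give
\[
F^{(\nu)}=g^{(a)}*\tilde g^{(a')}+\sum_{j<a}\ell(g^{(j)})\tilde g^{(\nu-1-j)}+\sum_{j<a'}\ell(\tilde g^{(j)})g^{(\nu-1-j)} .
\]
Use \eqref{convbd}, the bound $|\ell(f)|\le M\|f\|_{C^1}$, and $(a+1)!\,a'!\le \nu!$. We obtain
\[
[F]_\nu\le M\Big(m_{a+1}m_{a'}+\sum_{i=1}^{a'}\binom \nu i^{-1}m_im_{\nu-i}\Big).
\]
Take $n\ge4$ and $\nu\in\{n,n+1\}$. Every product of two $m$'s here is at most $P_n$, except the one with $\nu=n+1$ and $i=1$. The sums of reciprocal binomial coefficients are bounded. Hence
\begin{equation}\label{Fest}
[F]_n+[F]_{n+1}\le \frac Mn m_n+MP_n .
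\end{equation}

The function $\kappa-e^{-\rho x}$ has at most one zero in $J$, and such a zero is simple. If there is none, put $\theta=\kappa-e^{-\rho x}$, so that $\theta g=F$. If there is a zero $x_*$, put $\theta=(\kappa-e^{-\rho x})/(x-x_*)$. Then $F(x_*)=0$ and
\[
(\theta g)(x)=\int_0^1F'\big(x_*+\tau(x-x_*)\big)\dd\tau ,
\]
so $[\theta g]_n\le[F]_{n+1}$. In both cases $\theta$ is entire, has no zero in $J$, and satisfies $[\theta g]_n\le[F]_n+[F]_{n+1}$.

By Cauchy's estimates, $[\theta]_j$ and $[e^{\rho x}\theta]_j$ are bounded in $j$. Apply Leibniz's rule to $\theta g=(e^{\rho x}\theta)\tilde g$ and solve for the highest derivatives of $g$ and $\tilde g$. With \eqref{Fest}, this gives
$m_n\le Mm_n/n+M(P_n+\sum_{j<n}m_j)$.
Thus there are $n_1\ge4$ and $M_1$ such that
\begin{equation}\label{rec}
m_n\le M_1\Big(P_n+\sum_{j<n}m_j\Big)\qquad(n\ge n_1).
\end{equation}

Choose $L\ge\max\{2,M_1(m_3+5)\}$ so large that
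\begin{equation}\label{ind}
m_j\le m_3L^{\max\{j-3,0\}}
\end{equation}
for $j<n_1$. Let $n\ge n_1$ and suppose that \eqref{ind} holds for $j<n$. Then $P_n\le m_3^2L^{n-4}$ and $\sum_{j<n}m_j\le5m_3L^{n-4}$. So \eqref{rec} gives \eqref{ind} for $j=n$. By induction, $\|g^{(n)}\|_\infty\le m_3L^nn!$ for all $n$.
\end{proof}

\begin{lemma}\label{lem:fin}
Let $\rho\ne0$ and $g\in C^\infty(J)$. If $\Sigma_g$ and $\Sigma_{e^{-\rho x}g}$ are equivalent, then $g$ is an exponential polynomial.
\end{lemma}

\begin{proof}
Suppose instead that $g,g',g'',\dots$ are linearly independent. Put $\tilde g=e^{-\rho x}g$, take $S$ from Lemma \ref{lem:struct}, and define
\begin{equation}\label{R}
Rf=e^{\rho x}Sf-f=(\kappa e^{\rho x}-1)f-e^{\rho x}(\tilde g*f).
\end{equation}
On $L^2(J)$, this is a bounded self-adjoint operator plus a compact one. By the analytic Fredholm theorem, it has at most countably many nonreal eigenvalues. We will show that every small $\zeta\neq0$ is an eigenvalue, which is a contradiction.

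\emph{Step 1: $R$ lowers the order of derivatives of $g$.} Let $\cK_n$ be the complex span of $g,\dots,g^{(n-1)}$, with $\cK_0=\{0\}$, and let $\cK=\bigcup_n\cK_n$. By \eqref{S}, the operator $Q=R+\mathrm{Id}$ satisfies
\[
Qg=g,\qquad Qf'=(Qf)'-\rho Qf+\ell(f)g .
\]
Induction gives
\begin{equation}\label{lower}
Rg=0,\qquad Rg^{(n)}\in\big(\ell(g)-n\rho\big)g^{(n-1)}+\cK_{n-1}\quad(n\ge1).
\end{equation}
Since $\rho\neq0$, there is $n_0$ with $\ell(g)\ne n\rho$ for all $n>n_0$. By \eqref{lower}, $R$ is nilpotent on $\cK_{n_0}$, and
\begin{equation}\label{onto}
R\cK+\cK_{n_0}=\cK,\qquad Rg^{(n_0)}\in\cK_{n_0}.
\end{equation}

\emph{Step 2: $R$ is Fredholm on a space of holomorphic functions.} By Lemma \ref{lem:an}, we can choose $\varepsilon>0$ so that $g$ is holomorphic near the closure of $O=\{x\in\mathbb C:\operatorname{dist}(x,J)<\varepsilon\}$, and $\kappa e^{\rho x}\ne1$ on $\partial O$. Let $\mathcal A$ be the Banach space of functions continuous on $\overline O$ and holomorphic in $O$, with the supremum norm.

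For $f\in\mathcal A$, $x\in O$ and $r\in J$, integrate in \eqref{conv} along the segment from $r$ to $x$. Both $z$ and $x+r-z$ lie on this segment, which is contained in the convex set $O$. The formulas for $\Phi_r$ and $\Phi_x$ remain valid. So $\tilde g*f$ is holomorphic in $O$, and both it and its derivative $\tilde g'*f+\ell(\tilde g)f$ are bounded by $M\|f\|_{\mathcal A}$. By the Arzel\`a--Ascoli theorem, $f\mapsto\tilde g*f$ is compact on $\mathcal A$.

Multiplication by $\kappa e^{\rho x}-1$ is injective on $\mathcal A$. Its range consists of the functions that vanish at its finitely many zeros in $O$, all of which are simple. Hence \eqref{R} defines a Fredholm operator on $\mathcal A$, compatible with restriction to $J$.

\emph{Step 3: construction of eigenfunctions.} Let $\mathcal G$ be the closure of $\cK$ in $\mathcal A$. It is invariant under $R$. A Fredholm operator maps closed subspaces to closed subspaces, so $R\mathcal G+\cK_{n_0}$ is closed. By \eqref{onto}, it equals $\mathcal G$. Thus the induced operator $\bar R$ on $\mathcal G/\cK_{n_0}$ is surjective, and it annihilates the nonzero class $f_0$ of $g^{(n_0)}$.

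We now use a standard property of such operators \cite{Fin}. By the open mapping theorem, there are $f_j$ with $\bar Rf_{j+1}=f_j$ and $\|f_j\|\le M^j\|f_0\|$. For small $\zeta\in\mathbb C$, the sum $\sum_j\zeta^jf_j$ is nonzero and is an eigenvector of $\bar R$ with eigenvalue $\zeta$. If $\zeta\ne0$, then $R-\zeta$ is invertible on $\cK_{n_0}$, so this eigenvector lifts to an eigenfunction of $R$ in $\mathcal A$. Its restriction to $J$ is nonzero by the identity theorem. This is the required contradiction.
\end{proof}

The converse holds in a stronger form.

\begin{lemma}\label{lem:exp}
If $g$ and $\tilde g$ are real exponential polynomials of the same order $N$, then $\Sigma_g$ and $\Sigma_{\tilde g}$ are equivalent.
\end{lemma}

\begin{proof}
Assume $N\ge1$. Let $p,\tilde p$ be the monic polynomials of degree $N$ with $p(\partial_x)g=0$ and $\tilde p(\partial_x)\tilde g=0$. By comparing both functions with $e^{\sigma x}g$ for large $\sigma$, we may assume that $p$ and $\tilde p$ are coprime. Then the real space $E=\ker (p\tilde p)(\partial_x)$ has the basis $g^{(j)},\tilde g^{(j)}$, $0\le j<N$.

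\emph{Step 1: choice of $\ell$.} For $\psi\in E$, let $\ell(f)=\int_J\psi f$. By \eqref{convder},
\[
p(\partial_x)(g*\tilde g)=q(\partial_x)\tilde g,\qquad q(s)=\sum_{n\le N}p_n\sum_{j<n}\ell(g^{(j)})s^{n-1-j},
\]
where the $p_n$ are the coefficients of $p$. So $\psi\mapsto g*\tilde g$ is a linear map of $E$ into itself.

If $g*\tilde g=0$, then $q=0$, because $\deg q<N$. Reading the coefficients of $q$ from the top gives $\ell(g^{(j)})=0$ for $j<N$. By symmetry $\ell(\tilde g^{(j)})=0$ for $j<N$, so $\psi=0$. The map is therefore bijective, and we can choose $\psi$ with $g*\tilde g=g-\tilde g$.

\emph{Step 2: the transformation on $J$.} Put $Sf=f-\tilde g*f$ and $\tilde Sf=f+g*f$. By \eqref{convder}, $S$ satisfies \eqref{S}, while $\tilde S\tilde g=g$ and $\tilde Sf'=(\tilde Sf)'-\ell(f)g$. Since $\Phi(x,r)=-\Phi(r,x)$ in \eqref{conv}, Fubini's theorem gives $\ell(h*f)=0$. So $\ell S=\ell\tilde S=\ell$. It follows that $S\tilde S$ and $\tilde SS$ commute with differentiation. Both are compact perturbations of the identity, so both equal the identity by Lemma \ref{lem:comm}. Consequently,
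\begin{equation}\label{coremap}
(f,V)\mapsto\big(Sf,\ V+\ell(f)\big)
\end{equation}
maps the solutions of $f_t=f_x+gV$ on $J$ bijectively onto those of $f_t=f_x+\tilde gV$. For weak solutions, this again follows by mollification in time.

\emph{Step 3: extension to the whole state.} Let $\mathcal E_g$ be the Banach space of solutions $(f,V)\in C([-T_1,0];L^2(J))\times L^2(-T_1,0)$ of $f_t=f_x+gV$. The formulas
\[
\alpha(x)=V(x),\quad\beta(x)=f(0,x)\quad(x<0),\qquad\beta(x)=f(x,0)\quad(x\in J)
\]
define an isomorphism $\mathcal E_g\to H$. Indeed, they prescribe the source, the boundary value and the final value needed to solve the transport equation backward in time. Under this isomorphism, the trajectories of $\Sigma_g$ are exactly the moving windows $(f,V)|_{[t-T_1,t]}$ of solutions on $[-T_1,\infty)$. The map \eqref{coremap} is an isomorphism $\mathcal E_g\to\mathcal E_{\tilde g}$ and commutes with time shifts. It therefore defines an equivalence.
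\end{proof}

\begin{theorem}\label{thm:damp}
Let $T_1<T_2$, and let $\lambda,\mu,b,c$ be of class $C^\infty$ on the closure of $I$. The following are equivalent.
\begin{enumerate}
\item[(i)] The plant is equivalent to the $\rho$-damped target for some real $\rho\ne0$.
\item[(ii)] The plant is equivalent to the $\rho$-damped target for every real $\rho$.
\item[(iii)] The function $g$ of Theorem \ref{thm:nf} is an exponential polynomial.
\item[(iv)] The functions $\bar c,\ \cD\bar c,\ \cD^2\bar c,\dots$ given by \eqref{bar}--\eqref{D} are linearly dependent on $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $\bar b,\bar c$ are smooth on $J$. By Lemma \ref{lem:volt}, $g^{(n)}=\cV\cD^n\bar c$ for every $n$. So $g$ is smooth, and (iii) is equivalent to (iv). By Theorem \ref{thm:nf} and Remark \ref{rem:damp}, the plant is equivalent to the $\rho$-damped target exactly when $\Sigma_g$ is equivalent to $\Sigma_{e^{-\rho x}g}$. Lemma \ref{lem:fin} shows that (i) implies (iii). Multiplication by $e^{-\rho x}$ preserves the order of an exponential polynomial, so Lemma \ref{lem:exp} shows that (iii) implies (ii). Finally, (ii) implies (i).
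\end{proof}

\subsection{Case 3: $T_1>T_2$}

Replace $w$ by $-w$ and exchange $u$ and $v$. This exchanges the two speeds, the two couplings and the two transit times, and it reflects the central interval. All results of Section \ref{sec3} and of Case 2 then apply. In particular, the optimal settling time is $T_1$, and the decoupled target is attainable exactly when $b=0$ on $I$.

\section{Examples}\label{sec5}

\subsection{Constant speeds}

Let $\lambda>\mu$ be constants, so that $x$ is an affine function of $w$. If $b=0$ and $c=1$, then $\cD\bar c=0$. This plant can be damped but not decoupled.

If $b$ and $c$ are nonzero polynomials, then $\cD$ raises the degree of every nonzero polynomial by $\deg b+\deg c+1$. So the functions $\cD^n\bar c$ are independent, and the plant can be neither decoupled nor damped. It is nevertheless exactly controllable, by Lemma \ref{lem:nf} and Theorem \ref{thm:nf}. For constant couplings, even their product cannot be changed.

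\begin{proposition}
Let $\lambda\ne\mu$ be constants. Two plants with these speeds and constant couplings $(b,c)$ and $(\tilde b,\tilde c)$, where $bc\ne0$, are equivalent if and only if $bc=\tilde b\tilde c$.
\end{proposition}

\begin{proof}
If the products agree, multiply $u$ by $c/\tilde c$. Conversely, suppose that the plants are equivalent. By Case 3 we may assume $\lambda>\mu$. Take $S$ from Lemma \ref{lem:struct}. By \eqref{S}, $Sg^{(n)}-\tilde g^{(n)}$ is a combination of lower derivatives of $\tilde g$. The polynomial $\cV^{-1}g^{(n)}=\cD^n\bar c$ equals $\bar c(\bar b\bar c)^nx^n/n!$ plus terms of lower degree, and likewise for the second plant. Thus $S_1=\tilde{\cV}^{-1}S\cV$ satisfies
\[
S_1x^n=\sigma_nx^n+\text{terms of lower degree},\qquad \sigma_n=\frac{\tilde c}{c}\Big(\frac{\tilde b\tilde c}{bc}\Big)^n .
\]
The numbers $\sigma_n$ are the diagonal entries of $S_1$ in the orthonormal Legendre basis of $L^2(J)$. Since $S_1-\kappa\,\mathrm{Id}$ is compact, $\sigma_n\to\kappa\ne0$. This forces $\tilde b\tilde c=bc$.
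\end{proof}

Thus the constant-coefficient plants form one equivalence class when $\lambda=\mu$, and a continuum of classes when $\lambda\ne\mu$.

\subsection{The controller of \cite{SLX} for unequal speeds}

Theorem 4 of \cite{SLX} asserts finite-time convergence, when $\lambda(w)>\mu(-w)$ and $b(0)=0$, for the feedback
\begin{equation}\label{slx}
\begin{aligned}
U_1&=-\int_{-1}^1\big(L^{11}(z,-1)u+L^{12}(z,-1)v\big)\dd z,\\
U_2&=\int_{-1}^1\big(L^{21}(z,1)u+L^{22}(z,1)v\big)\dd z .
\end{aligned}
\end{equation}
We show that this assertion fails. Take $\lambda=3$ and $\mu=1$. Let $c\ge0$ be smooth, not identically zero, and supported in $(1/3,1/2)$, and let $b(w)=-c(-w)$. The kernel equations \cite[(36)--(41)]{SLX}, posed on $|z|\le|w|\le1$, become
\begin{align*}
3(L^{11}_w+L^{11}_z)&=-c(z)L^{12},&3L^{12}_w-L^{12}_z&=-b(z)L^{11},\\
L^{22}_w+L^{22}_z&=b(z)L^{21},&L^{21}_w-3L^{21}_z&=c(z)L^{22}.
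\end{align*}
The boundary conditions are $L^{11}=L^{12}=L^{22}=0$ on $z=-w$, and $L^{12}=b/4$, $L^{21}=-c/4$ on $z=w$.

\begin{proposition}
For these coefficients, the closed loop \eqref{plant}, \eqref{slx} has a nonzero solution $e^{st}y_0(w)$ with $s$ real. If $\int c>\sqrt3$, then $s>0$.
\end{proposition}

\begin{proof}
The kernels needed in \eqref{slx} are
\begin{align*}
L^{11}&=0,& L^{12}&=\tfrac14\,b\big(\tfrac{w+3z}4\big)&&(w\le0),\\
L^{21}&=-\tfrac14\,c\big(\tfrac{z+3w}4\big),&
L^{22}&=-\tfrac14\int_{(z-w)/2}^zb(r)\,c\big(r+\tfrac34(w-z)\big)\dd r&&(w\ge0).
\end{align*}
To check the equations, note that $c(z)\neq0$ requires $z>1/3$. Then $w+3z>0$, so $L^{12}=0$. Also $\frac34(w-z)<\frac12$, while the supports of $b$ and $c$ are at least $2/3$ apart, so $L^{22}=0$. The rest is direct differentiation.

For real $s$, put
\[
v=e^{s(t+w)},\qquad u=-\frac{e^{st}}3\int_w^1e^{s(4r-w)/3}b(r)\dd r .
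\]
Since $u=0$ on the support of $c$, both differential equations in \eqref{plant} hold. The substitution $r=(3z-1)/4$ in \eqref{slx} shows that $u(-1,t)=U_1(t)$.

Next, $L^{21}(\cdot,1)=0$. In the integral for $U_2$, substitute $r'=r+\frac34(1-z)$. Every pair $(r,r')\in(-\frac12,-\frac13)\times(\frac13,\frac12)$ lies in the domain of integration, because it gives $z\in(-\frac13,\frac19)$ and $(z-1)/2<r<z$. So the condition $v(1,t)=U_2(t)$ becomes
\[
1=-\frac13\iint b(r)c(r')e^{-4s(r'-r)/3}\dd r\dd r'=\frac13\Big(\int c(r)e^{-4sr/3}\dd r\Big)^2 .
\]
The right-hand side decreases from $+\infty$ to $0$ as $s$ runs through $\mathbb R$. Hence there is a real root, and it is positive if $\int c>\sqrt3$.
\end{proof}

\begin{remark}
The gap is in \cite[Lemma 4]{SLX}. The target system there contains an integral of $\beta$ over $(-w,w)$, which for $w>0$ feeds downstream values of $\beta$ back upstream. Case 1 of \cite{SLX} does not use this target. The feedback of Theorem \ref{thm:nf} brings the plant above to zero at time $2$.
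\end{remark}

\section{Conclusion}\label{sec6}

For bilateral $2\times2$ systems, the decoupled target is attainable for all couplings exactly when the two transit times agree. When they differ, the coefficients on the central interval determine a function $g$. Decoupling is possible exactly when $g=0$. For smooth coefficients, damping can be added exactly when $g$ is an exponential polynomial. Finite-time stabilization in the optimal time remains possible in every case.

Smoothness is used in the necessity part of Theorem \ref{thm:damp}, and we do not know the criterion for damping when the couplings are only continuous. Systems of $n+m$ equations are not treated here.

\begin{thebibliography}{99}
\bibitem{BC} Bastin, G., Coron, J.-M.: Stability and Boundary Stabilization of 1-D Hyperbolic Systems. Birkh\"auser (2016)
\bibitem{Bru} Brunovsk\'y, P.: A classification of linear controllable systems. Kybernetika \textbf{6}, 173--188 (1970)
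\bibitem{Cor} Coron, J.-M.: Stabilization of control systems and nonlinearities. In: Proceedings of the 8th International Congress on Industrial and Applied Mathematics, pp. 17--40 (2015)
\bibitem{CHXZ} Coron, J.-M., Hayat, A., Xiang, S., Zhang, C.: Stabilization of the linearized water tank system. arXiv:2103.08293
\bibitem{HL} Hayat, A., Loko, E.: Rapid stabilization of general linear systems with F-equivalence. arXiv:2603.04031
\bibitem{CHO} Coron, J.-M., Hu, L., Olive, G.: Finite-time boundary stabilization of general linear hyperbolic balance laws via Fredholm backstepping transformation. Automatica \textbf{84} (2017); arXiv:1701.05067
\bibitem{CVKB} Coron, J.-M., Vazquez, R., Krstic, M., Bastin, G.: Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping. SIAM J. Control Optim. \textbf{51}, 2005--2035 (2013)
\bibitem{HDVK} Hu, L., Di Meglio, F., Vazquez, R., Krstic, M.: Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs. IEEE Trans. Autom. Control \textbf{61}, 3301--3314 (2016)
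\bibitem{HO} Hu, L., Olive, G.: Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix. arXiv:2109.08386
\bibitem{HOs} Hu, L., Olive, G.: Control of 1D first-order linear hyperbolic systems: a brief survey. arXiv:2610.00139
\bibitem{VK} Vazquez, R., Krstic, M.: Bilateral boundary control of one-dimensional first- and second-order PDEs using infinite-dimensional backstepping. arXiv:1603.04913
\bibitem{AD} Auriol, J., Di Meglio, F.: Two-sided boundary stabilization of heterodirectional linear coupled hyperbolic PDEs. IEEE Trans. Autom. Control \textbf{63} (2018)
\bibitem{SA} Strecker, T., Aamo, O.M.: Two-sided boundary control and state estimation of $2\times2$ semilinear hyperbolic systems. In: 56th IEEE Conference on Decision and Control (2017)
\bibitem{SLX} Sun, W., Li, J., Xu, L.: Bilateral boundary finite-time stabilization of $2\times2$ linear first-order hyperbolic systems with spatially varying coefficients. arXiv:2409.01649 (2024). Statement and equation numbers refer to this preprint.
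\bibitem{Li} Li, T.: Controllability and Observability for Quasilinear Hyperbolic Systems. AIMS and Higher Education Press (2010)
\bibitem{WR} Woittennek, F., Rudolph, J.: Controller canonical forms and flatness based state feedback for 1D hyperbolic systems. IFAC Proceedings Volumes \textbf{45} (2012)
\bibitem{KS} Krstic, M., Smyshlyaev, A.: Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays. Syst. Control Lett. \textbf{57}, 750--758 (2008)
\bibitem{Dim} Dimovski, I.H.: Convolutional Calculus. Kluwer (1990)
\bibitem{Fin} Finch, J.K.: The single valued extension property on a Banach space. Pacific J. Math. \textbf{58}, 61--69 (1975)
\end{thebibliography}

\end{document}
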